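# An Asymptotically Sharp SNR Threshold for GSURE Training of Contractive Deep Equilibrium Channel Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Lian proposed to learn a sparse channel estimator without labels, by training a contractive deep equilibrium (DEQ) model with the generalized Stein's unbiased risk estimate (GSURE). They argued that it approaches supervised accuracy, increasingly so at high signal-to-noise ratio (SNR). We determine how far such a guarantee can extend for minimizers of the population loss under white Gaussian noise. Let $\alpha=M/N$ be the sampling ratio and $\gamma=\eta L/(1-L)$, where $\eta$ is the step size and $L$ the contraction constant. For every partial orthogonal matrix, and every class of zero-preserving $L$-contractions containing $L$ times the identity, we prove a nonasymptotic bound showing that GSURE erases the null-space part of the estimate as the SNR grows. We then locate the transition for a uniformly random matrix, fixed-energy channels of sparsity $o(N)$, and any such class of subexponential size that contains scaled soft thresholding. As $N\to\infty$ and then $\gamma\to\infty$ with $\mathrm{SNR}/\gamma^2$ fixed, the normalized error of GSURE training tends to $0$ if $\mathrm{SNR}/\gamma^2<\alpha^2/(1-\alpha^2)$, and to $1-\alpha$ if the inequality is reversed. The supervised error tends to $0$ in both cases.

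## I. Introduction

Large antenna arrays must estimate high-dimensional channels from few pilots, and clean channels for training are rarely available. Tian and Lian [1] address this with a DEQ model whose nonlinear part is a contraction. They train it with GSURE, an unbiased estimate of the projected mean-squared error (PMSE). Their analysis argues that contraction makes the output compressible, so that a small PMSE implies a small full error. The resulting oracle inequality improves as the restricted isometry constant decreases and as the SNR increases.

We show that contraction also has an opposing effect. Any output placed in the null space of the measurement matrix forces extra shrinkage of the measured component, and GSURE penalizes that shrinkage. Recovering the null space is worthwhile for GSURE only if it allows enough noise to be removed. At high SNR there is too little noise, and GSURE prefers linear back-projection.

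### A. Related Work

*1) Equilibrium models.* DEQ models [2] were adapted to inverse problems in [3], and limits on their reconstruction error are studied in [4]. HyDRA [5] trains a contractive DEQ from the measurements of one operator using an additional denoising loss, and evaluates its accuracy experimentally.

*2) Unsupervised losses.* GSURE is due to Eldar [6]. Metzler et al. [7] observed that it trains compressed sensing networks poorly, and attributed this to its ignoring null-space error. This obstruction, and remedies based on several operators or group invariance, are surveyed in [8]. Lucka et al. [9] study the unreliability of Stein-type parameter choice in ill-conditioned problems. We know of no earlier result showing that contraction turns GSURE into a penalty on null-space output, or identifying a resulting SNR threshold.

*3) Degrees of freedom.* For Gaussian designs and convex penalties, Bellec [10] relates residuals, degrees of freedom and estimation error through Stein-type identities in the design. Our Lemma 2 adapts that idea to orthogonal designs and arbitrary contractions.

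### B. Our Contributions

All results concern the population loss, white Gaussian noise, and $L$-contractions that map zero to zero.

- **Universal lower bound:** For any partial orthogonal matrix, any channel law of finite energy and any class containing $LI$, the null-space energy of a GSURE-optimal estimate is at most $(1+\gamma)^2/2$ times the noise energy (Theorem 2).
- **Sharp threshold:** Consider a uniformly random matrix, fixed-energy channels of sparsity $o(N)$, and a subexponential class containing scaled soft thresholding. In the limit $N\to\infty$ and then $\gamma\to\infty$, the gap to supervised training jumps from $0$ to $1-\alpha$ at $\mathrm{SNR}/\gamma^2=\alpha^2/(1-\alpha^2)$ (Theorem 1). This is exactly where the universal bound takes effect.
- **Mechanism:** We prove that null-space output costs bias (Lemma 1), and that for a uniformly random matrix null-space error obstructs denoising (Lemma 2).

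Section II fixes the model, Section III states the results, and Section IV evaluates the bounds. Section V concludes, and the appendices contain the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $t_+=\max(t,0)$. Soft thresholding $S_\lambda$ applies $t\mapsto\operatorname{sign}(t)(|t|-\lambda)_+$ to each entry.

## II. System Model

### A. Measurement Model

We observe
$$y=Ah+n,\qquad A\in\mathbb R^{M\times N},\quad AA^T=I,\quad n\sim\mathcal N(0,\sigma^2I),$$
where $M<N$, $\sigma>0$, and $n$ is independent of $h$. Our $M,N$ are real dimensions, written $2M,2N$ in [1]. Put
$$\alpha=M/N,\qquad P=A^TA,\qquad Q=I-P,\qquad \mathrm{SNR}=\frac{\mathbb E\|Ah\|^2}{M\sigma^2}.$$
For a sparsity level $k$, let $\delta$ be the restricted isometry property (RIP) constant of $A/\sqrt\alpha$ of order $2k$. Thus every $2k\times2k$ principal submatrix of $P-\alpha I$ has norm at most $\alpha\delta$.

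### B. Deep Equilibrium Model

Fix $L\in(0,1)$ and $\eta\in(0,2]$. These are all the positive step sizes for which the linear step is 1-Lipschitz. Call $R:\mathbb R^N\to\mathbb R^N$ *admissible* if it is $L$-Lipschitz and $R(0)=0$, as required in [1]. The DEQ output $x=x(y)$ and its residual $r$ are defined by
$$x=f(x):=R\big(x+\eta A^T(y-Ax)\big),\qquad r=y-Ax. \tag{1}$$
Since $\|I-\eta P\|\le1$, the map $f$ is an $L$-contraction. Hence, for any point $x'$,
$$\|x-x'\|\le\frac{\|f(x')-x'\|}{1-L}. \tag{2}$$
In particular, $x(0)=0$ and $y\mapsto x(y)$ is $\gamma$-Lipschitz, where $\gamma=\eta L/(1-L)$.

### C. Problem Formulation

The expected GSURE loss is [6]
$$\mathbb E\big[\|r\|^2+2\sigma^2\operatorname{div}_y(Ax)\big]-M\sigma^2=\mathbb E\|A(x-h)\|^2=:\mathrm{PMSE}.$$
The normalized error is $\mathrm{NMSE}=\mathbb E\|x-h\|^2/\mathbb E\|h\|^2$. These expectations are over $(h,n)$, with $A$ fixed.

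**Definition 1 (GSURE-Optimal and Oracle Performance).** Let $\mathcal R$ be a class of admissible maps. An output $x_{\rm G}$ is *GSURE-optimal* if its map minimizes the PMSE over $\mathcal R$. Its normalized error is $\mathrm{NMSE}_{\rm G}$. The infimum of the NMSE over $\mathcal R$ is $\mathrm{NMSE}_{\rm ora}$.

We ask when the gap between these two errors is small. The proofs use optimality only through comparison with two explicit members of $\mathcal R$. They therefore apply to any member whose loss is no larger than the losses of those two.

## III. Performance Limits of GSURE Training

The threshold theorem uses four assumptions.

**Assumption 1 (Sparse Channel of Fixed Energy).** Almost surely, $\|h\|_0\le k\le N/2$ and $\|h\|^2=N$.

The law of $h$ is otherwise arbitrary.

**Assumption 2 (Soft Thresholding Is Available).** The class $\mathcal R$ contains $LS_\lambda$ for every $\lambda\ge0$.

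These maps produce the elastic net estimators with ridge penalty $\|x\|^2/(2\gamma)$. The case $\lambda=0$ is $R=LI$, whose output is the scaled back-projection $\gamma A^Ty/(1+\gamma)$.

**Assumption 3 (Subexponential Class Size).** For all fixed $\rho,t>0$, the class $\mathcal R$ has a subset of cardinality $e^{o(N)}$ that approximates every member within $t\sqrt N$, uniformly on the ball of radius $\rho\sqrt N$.

The family $\{LS_\lambda\}$ satisfies this. So does its union with the admissible members of a ReLU architecture with bounded depth, polynomially bounded widths and weights, and $o(N/\log N)$ parameters. Indeed, the output on the ball is $N^{O(1)}$-Lipschitz in the parameters, so a parameter grid gives the cover. This includes convolutional networks with a fixed number of parameters.

**Assumption 4 (Random Measurement Matrix).** The matrix $A$ consists of the first $M$ rows of a Haar-distributed element of $SO(N)$. It is independent of $(h,n)$, and $\mathcal R$ does not depend on it.

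The matrix is drawn only once. The trained network may depend on it arbitrarily.

### A. Main Result

**Theorem 1 (Sharp SNR Threshold).** *Fix $\alpha=M/N\in(0,1)$ and $\theta>0$ with*
$$\theta\ne\theta_*:=\frac{\alpha^2}{1-\alpha^2}.$$
*There are $C$ and $\gamma_0$, depending only on $\alpha$ and $\theta$, with the following property. Fix $L,\eta$ with $\gamma\ge\gamma_0$, and set $\sigma^{-2}=\theta\gamma^2$. Let $N\to\infty$ and $k/N\to0$ under Assumptions 1–4. With probability tending to one over $A$,*
$$\mathrm{NMSE}_{\rm ora}\le(\alpha\gamma)^{-2},$$
*and every GSURE-optimal output satisfies the following.*

1. *If $\theta<\theta_*$, then $\mathrm{NMSE}_{\rm G}\le C\gamma^{-1/3}$.*
2. *If $\theta>\theta_*$, then*
$$\frac{\mathbb E\|x_{\rm G}-A^Ty\|^2}{N}\le C\gamma^{-1/3},\qquad|\mathrm{NMSE}_{\rm G}-(1-\alpha)|\le C\gamma^{-1/6}.$$

In this regime $\delta\to0$ and $\mathrm{SNR}\to\theta\gamma^2$ in probability. Raising the SNR through $\theta_*\gamma^2$ therefore turns an accurate estimator into back-projection, although the RIP constant vanishes on both sides. The threshold is the same for every channel law and class satisfying the assumptions.

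*Remark 1 (Relation to the oracle inequality).* As printed, [1, Theorem 1] uses a sparsity order $T\ge N\delta$, in its notation. For $\delta\le1/2$, its sampling condition then requires $M$ of order at least $N\log^3N$, which excludes large compressed systems. Part 2 shows that no repair can give a gap that vanishes with $\delta$ for all these classes and SNRs. Part 1 gives a guarantee in the remaining range.

*Remark 2 (Part 1 needs a restriction on the class).* Let $z=x+\eta A^Tr$, so that $Qz=Qx$. For two observations, $\|x-x'\|\le L\|z-z'\|$ then implies $\|P(x-x')\|\le L\|P(z-z')\|$. By Kirszbraun's theorem, $Pz\mapsto Px$ extends to an admissible map. Its equilibrium is $Px$, which has the same PMSE as $x$. Over the class of all admissible maps, the null-space output can thus be deleted at no cost at any SNR.

### B. Analysis of Null-Space Energy

The cost of null-space output is deterministic.

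**Lemma 1 (Null-Space Output Costs Bias).** *For any admissible map and any observations $y,y'$,*
$$\|y-y'\|^2+\|Q(x-x')\|^2\le(1+\gamma)\langle y-y',r-r'\rangle. \tag{3}$$
*In particular,*
$$\|y\|^2+\|Qx\|^2\le(1+\gamma)\langle y,r\rangle. \tag{4}$$

The map $LI$ attains equality in (4). Any output with $Qx\neq0$ must leave a larger residual along $y$. This gives a bound that needs no sparsity, no randomness of $A$, and no limit on the class size.

**Theorem 2 (Universal Lower Bound).** *Suppose $LI\in\mathcal R$, $\mathbb E\|h\|^2<\infty$ and $\mathbb E\|Ah\|^2>0$. Put $s=1/\mathrm{SNR}$ and*
$$\bar\alpha=\frac{\mathbb E\|Ah\|^2}{\mathbb E\|h\|^2},\qquad\psi=\sqrt{(1+s)(1+\gamma^2s)}+\gamma s-1.$$
*Every GSURE-optimal output satisfies*
$$\mathbb E\|Qx_{\rm G}\|^2\le\psi\,\mathbb E\|Ah\|^2\le\tfrac12(1+\gamma)^2M\sigma^2, \tag{5}$$
$$\mathrm{NMSE}_{\rm G}\ge\Big(\sqrt{1-\bar\alpha}-\sqrt{\bar\alpha\psi}\Big)_+^2. \tag{6}$$

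Appendix A proves both results. For $k$-sparse channels, $|\bar\alpha-\alpha|\le\alpha\delta$. If $\mathrm{SNR}=\theta\gamma^2$ and $\gamma\to\infty$, then $\psi\to\sqrt{1+1/\theta}-1$. With $\delta\to0$, the limit of (6) is positive exactly when $\theta>\theta_*$. Thus no other matrix with vanishing RIP constant, and no other class containing $LI$, can raise the threshold.

### C. Roadmap to Main Theorem

The first step shows that the class contains an accurate estimator.

**Theorem 3 (Accuracy of Soft Thresholding).** *Under Assumption 1, put*
$$c=\frac{\alpha\gamma}{1+\alpha\gamma},\qquad\zeta=3\delta+\gamma\sigma\sqrt{2k/N}\,\Big(1+2\sqrt{\log(N/k)}\Big).$$
*For some $\lambda\ge0$, the output of $LS_\lambda$ satisfies $\mathbb E\|x-ch\|^2\le\zeta^2N$. Under Assumption 2, it follows that*
$$\mathrm{NMSE}_{\rm ora}\le\Big(\frac1{1+\alpha\gamma}+\zeta\Big)^2. \tag{7}$$

Appendix B derives this from standard soft-thresholding estimates.

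Now rescale the loss as $J=\gamma^2\,\mathrm{PMSE}/M$. In the regime of Theorem 1, soft thresholding has $J\approx\alpha^{-2}$, all of it bias. Back-projection has $J\approx1+1/\theta$, with less bias but with the noise retained. These values cross at $\theta_*$.

The main step shows that no admissible map does appreciably better than
$$J_*=\min\{\alpha^{-2},\,1+1/\theta\},$$
and that any map approaching $J_*$ behaves like the better of the two. To measure this, define
$$U=\begin{cases}\|Q(x-h)\|^2/N,&\theta<\theta_*,\\ \|Qx\|^2/N,&\theta>\theta_*,\end{cases}\qquad V=\mathbb E_{h,n}U.$$
Let $\bar J$ and $\bar V$ be the averages of $J$ and $V$ over $A$, for a fixed map $R$.

**Theorem 4 (Stable Lower Bound on the PMSE).** *Let $\|h\|^2=N$, let $A$ be as in Assumption 4, and let $\sigma^{-2}=\theta\gamma^2$ with $\theta\ne\theta_*$. There are $c_0,C,\gamma_0>0$, depending only on $\alpha$ and $\theta$, such that for each fixed $\gamma\ge\gamma_0$,*
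$$J_*+c_0\bar V\le\bar J+C\gamma^{-1/3}(1+\bar J)+o(1)\qquad(N\to\infty), \tag{8}$$
*uniformly over admissible maps that do not depend on $A$.*

Appendix C gives the proof. Appendix D transfers (8) to a single draw of $A$, simultaneously over $\mathcal R$, and deduces Theorem 1.

## IV. Numerical Illustration

The loss of accuracy already occurs at moderate parameters. Take $\alpha=1/2$, $L=0.9$ and $\eta=1$, so that $\gamma=9$. The table evaluates (6) and (7) under Assumptions 1 and 2, in the limit $\delta\to0$, $k/N\to0$. The entries are bounds, not simulation results.

| SNR | 20 dB | 25 dB | 30 dB | 40 dB |
|---|---|---|---|---|
| $\mathrm{NMSE}_{\rm G}\ge$ | 0.056 | 0.186 | 0.302 | 0.431 |
| $\mathrm{NMSE}_{\rm ora}\le$ | 0.034 | 0.034 | 0.034 | 0.034 |

The discussion of [1, Theorem 3] treats $\gamma^2\approx\mathrm{SNR}$ as favorable. This corresponds to $\theta=1$, which lies above the threshold whenever $\alpha<1/\sqrt2$.

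We claim no conflict with the experiments of [1]. Their value of $L$ is not reported, and a layerwise norm constraint can exclude $LI$ from the class.

## V. Conclusions

For classes of admissible maps containing $LI$, minimizing GSURE suppresses the null-space output at high SNR. Under the hypotheses of Theorem 1, the asymptotic boundary is
$$\frac{\eta L}{1-L}=\frac{\sqrt{(1-\alpha^2)\,\mathrm{SNR}}}{\alpha}.$$
In that setting, $1-L$ must shrink at least as fast as $\mathrm{SNR}^{-1/2}$ for GSURE training to stay accurate.

Our guarantee below the threshold is additive, as in [1], and we do not claim that its exponent $1/3$ is optimal. The case $\theta=\theta_*$, and the positive result for subsampled Fourier matrices, are not settled here.

## Appendix A: Proofs of Lemma 1 and Theorem 2

**Lemma 1.** Write $y,x,r$ for the differences between the two instances. Then $r=y-Ax$ and $\|x\|\le L\|x+\eta A^Tr\|$. Put $g=\gamma A^Tr-x$. Since $L\eta=(1-L)\gamma$,
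$$L(x+\eta A^Tr)=x+(1-L)g.$$
Squaring the norm inequality gives $0\le2\langle x,g\rangle+(1-L)\|g\|^2$. Also $1-L=\eta/(\eta+\gamma)\le2/(1+\gamma)$. Therefore
$$0\le\langle(1+\gamma)x+g,\,g\rangle=\gamma\langle Qx+A^Ty,\,g\rangle.$$
Substituting $Qg=-Qx$ and $Ag=(1+\gamma)r-y$ proves (3). Taking $y'=0$ gives (4). ∎

**Theorem 2.** Let $H=\mathbb E\|Ah\|^2$. Then $\mathbb E\|y\|^2=(1+s)H$ and $\mathbb E\langle y,n\rangle=sH$. The map $LI$ has PMSE equal to $(1+\gamma^2s)H/(1+\gamma)^2$, which bounds the PMSE of $x_{\rm G}$. Since $r=n-A(x_{\rm G}-h)$, Cauchy–Schwarz gives
$$\mathbb E\langle y,r\rangle\le sH+\frac{\sqrt{(1+s)(1+\gamma^2s)}}{1+\gamma}\,H.$$
Inserting this into (4) yields $\mathbb E\|Qx_{\rm G}\|^2\le\psi H$. The arithmetic–geometric mean inequality gives $\psi\le(1+\gamma)^2s/2$, which proves (5).

Finally, $\|x_{\rm G}-h\|\ge\|Qx_{\rm G}-Qh\|$ and $\mathbb E\|Qh\|^2=(1-\bar\alpha)\mathbb E\|h\|^2$. The triangle inequality in mean square gives (6). ∎

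## Appendix B: Proof of Theorem 3

Put $v_1=(1-c)(P-\alpha I)h$, $v_2=A^Tn$, $v=v_1+v_2$ and $\lambda=\eta\mu$. Since $(1-c)\alpha=c/\gamma$ and $1+\eta/\gamma=1/L$,
$$f(ch)=LS_\lambda(ch/L+\eta v).$$
For scalars $p,q$, the quantity $S_\lambda(p+q)-p-S_\lambda(q)$ vanishes if $p=0$, and always has magnitude at most $2\lambda$. Hence (2) gives
$$\|x-ch\|\le\gamma\big(\|S_\mu v\|+2\mu\sqrt k\big). \tag{9}$$

Choose $\mu=\mu_1+\mu_2$, where
$$\mu_1=\frac{c\delta}{\gamma}\sqrt{N/k},\qquad\mu_2=\sigma\sqrt{2\log(N/k)}.$$
The norm $\|S_\mu v\|$ is the distance from $v$ to $[-\mu,\mu]^N$. Thus $\|S_\mu v\|\le\|S_{\mu_1}v_1\|+\|S_{\mu_2}v_2\|$.

By the RIP, any $k$ entries of $v_1$ have joint norm at most $(1-c)\alpha\delta\sqrt N=\mu_1\sqrt k$. All entries outside the largest $k$ then have magnitude at most $\mu_1$, so $\|S_{\mu_1}v_1\|\le\mu_1\sqrt k$.

Each entry of $v_2$ is a centered Gaussian of variance at most $\sigma^2$. Therefore
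$$\mathbb E\|S_{\mu_2}v_2\|^2\le N\int_0^\infty2t\,e^{-(\mu_2+t)^2/(2\sigma^2)}\,dt\le2\sigma^2k.$$
Substitution in (9) gives $(\mathbb E\|x-ch\|^2)^{1/2}\le\zeta\sqrt N$. Since $\|h-ch\|=\sqrt N/(1+\alpha\gamma)$, (7) follows. ∎

## Appendix C: Proof of Theorem 4

Throughout this appendix, $R$ is fixed and expectations include $A$. Put
$$d=A(x-h)=n-r,\qquad w=Q(x-h),\qquad\chi=\min\Big\{1,\frac{\|w\|^2}{\nu N}\Big\},$$
where $\nu>0$. Denoising requires the residual to correlate with the noise. The next lemma limits this correlation when $w$ is large.

**Lemma 2 (Null-Space Error Obstructs Denoising).**
$$\frac{\mathbb E[\chi\langle r,n\rangle]}{\sigma^2}\le\frac{1+\gamma}{\nu}\,\mathbb E\|r\|^2+\frac{2\gamma\,\mathbb E[\|r\|\|w\|]}{\nu N}+\frac{2\gamma\,\mathbb E\|r\|}{\sqrt{\nu N}}. \tag{10}$$

*Proof.* We may assume that $R$ is smooth. Indeed, mollifying $R$ and subtracting the value at zero gives smooth admissible maps converging uniformly to $R$. Their equilibria converge uniformly by (2), so (10) passes to the limit.

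Let $G$ be the Jacobian of $R$ at $x+\eta A^Tr$, and set
$$K=\eta\big(I-G(I-\eta P)\big)^{-1}G,\qquad\|K\|\le\gamma.$$
Write $r=n-A(x-h)$ and keep $h$ fixed. Implicit differentiation of (1) gives
$$\dot x=K\big[\dot A^Tr+A^T(\dot n-\dot A(x-h))\big]. \tag{11}$$
In particular, $D:=\operatorname{div}_nr=\operatorname{Tr}(I-AKA^T)$. By (3), the map $n\mapsto r$ is monotone, so $D\ge0$.

Let $a_i^T$ be the rows of $A$. Let $b_j^T$ be the remaining rows of the Haar matrix, and put $\omega_j=b_j^T(x-h)$. Then $w=\sum_j\omega_jb_j$.

Denote by $\partial_{ij}$ the derivative along the rotation $\dot a_i=b_j$, $\dot b_j=-a_i$, with $(h,n)$ fixed. Equation (11) gives $\partial_{ij}x=K(r_ib_j-\omega_ja_i)$. Consequently,
$$\partial_{ij}r_i=-\omega_j(1-a_i^TKa_i)-r_i\,a_i^TKb_j,$$
$$\partial_{ij}\omega_j=-d_i+r_i\,b_j^TKb_j-\omega_j\,b_j^TKa_i.$$
The rotation preserves Haar measure, so $\mathbb E\,\partial_{ij}(r_i\omega_j)=0$. Summing over $i$ and $j$ gives
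$$\mathbb E[\|w\|^2D]=\mathbb E\Big[\|r\|^2\operatorname{Tr}(QK)-(N-M)\langle r,d\rangle-\langle A^Tr,(K+K^T)w\rangle\Big].$$
Gaussian integration by parts gives $\mathbb E\langle r,n\rangle=\sigma^2\mathbb ED\ge0$, so $-\mathbb E\langle r,d\rangle\le\mathbb E\|r\|^2$. It follows that
$$\mathbb E[\|w\|^2D]\le(1+\gamma)N\,\mathbb E\|r\|^2+2\gamma\,\mathbb E[\|r\|\|w\|]. \tag{12}$$

A second Gaussian integration by parts gives
$$\mathbb E[\chi\langle r,n\rangle]=\sigma^2\,\mathbb E\big[\chi D+\langle\nabla_n\chi,r\rangle\big].$$
Since $D\ge0$, we have $\chi D\le\|w\|^2D/(\nu N)$. Since $w$ is $\gamma$-Lipschitz in $n$, we have $\|\nabla_n\chi\|\le2\gamma/\sqrt{\nu N}$ almost everywhere. Together with (12), these bounds prove (10). ∎

We now prove the theorem. Take $\gamma\ge1$ and set
$$\varepsilon=\gamma^{-1/3},\qquad\nu=\varepsilon^2,\qquad\beta=1+\frac{\|Qx\|^2}{M},\qquad\Phi=\beta^2+\frac\chi\theta.$$
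Constants $C$ depend only on $\alpha$ and $\theta$. The $o(1)$ terms may depend on $\gamma$, but are uniform in $R$.

*Step 1: The loss controls $\Phi$.* Apply $\|d\|^2\ge2\langle r-n,u\rangle-\|u\|^2$ with $u=\beta y/\gamma-\chi n$. Since $2\chi-\chi^2\ge\chi$,
$$\gamma^2\|d\|^2\ge2\gamma\beta\langle y,r\rangle-\beta^2\|y\|^2-2\gamma\beta(1-\chi)\langle y,n\rangle+\gamma^2\chi\|n\|^2-2\gamma^2\chi\langle r,n\rangle. \tag{13}$$
By (4), $\langle y,r\rangle/M\ge(\|y\|^2/M+\beta-1)/(1+\gamma)$.

The variable $\|Ah\|^2/N$ has the $\mathrm{Beta}(M/2,(N-M)/2)$ distribution. Hence, in mean square,
$$\frac{\|Ah\|^2}M\to1,\qquad\frac{\|y\|^2}M\to1+\sigma^2,\qquad\frac{\langle y,n\rangle}M\to\sigma^2,\qquad\frac{\|n\|^2}M\to\sigma^2.$$
Also $1\le\beta\le1+\gamma^2\|y\|^2/M$, so $\mathbb E\beta^4$ is bounded uniformly in $R$ and $N$. By Cauchy–Schwarz, substituting these limits in the expectation of (13), divided by $M$, costs $o(1)$. Using $\beta\le\beta^2$ and $\gamma^2\sigma^2=1/\theta$, we obtain
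$$\bar J\ge\Big(\frac{2\gamma}{1+\gamma}-1-\sigma^2-2\gamma\sigma^2\Big)\mathbb E\beta^2+\frac{\mathbb E\chi}\theta-\frac{2\gamma^2}M\mathbb E[\chi\langle r,n\rangle]-o(1).$$
The coefficient of $\mathbb E\beta^2$ is at least $1-C/\gamma$.

Both $\|r\|$ and $\|w\|$ have second moments $O(N)$, so the last two terms of (10) are $O(1)$. Moreover,
$$\mathbb E\|r\|^2\le2\mathbb E\|d\|^2+2M\sigma^2=\frac{2M(\bar J+1/\theta)}{\gamma^2}. \tag{14}$$
Lemma 2 therefore gives
$$\frac{2\gamma^2}M\mathbb E[\chi\langle r,n\rangle]\le\frac{8(\bar J+1/\theta)}{\theta\nu\gamma}+o(1).$$
Since $1/(\nu\gamma)=\varepsilon$, for all sufficiently large $\gamma$ we have
$$\mathbb E\Phi\le\bar J+C\varepsilon(1+\bar J)+o(1). \tag{15}$$

*Step 2: A pointwise bound on $\Phi$.* Let $e=\big|1-\|Ah\|^2/M\big|$, so that $\mathbb Ee\to0$. If $\chi=1$, then
$$\Phi\ge1+1/\theta+2\|Qx\|^2/N. \tag{16}$$
If $\chi<1$, then $\|w\|<\varepsilon\sqrt N$, so $\|Qx\|^2\ge\|Qh\|^2-2\varepsilon N$. This gives $\beta\ge1/\alpha-e-2\varepsilon/\alpha$. Since $\beta^2\ge2\beta/\alpha-\alpha^{-2}$,
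$$\Phi\ge\alpha^{-2}-C(\varepsilon+e). \tag{17}$$

Put $\Delta=1+1/\theta-\alpha^{-2}$ and $c_0=\min\{|\Delta|/4,1\}$. We claim that
$$\Phi\ge J_*+c_0U-C(\varepsilon+e). \tag{18}$$

- Suppose $\theta<\theta_*$, so that $\Delta>0$ and $J_*=\alpha^{-2}$. If $\chi<1$, use (17) and $U<\varepsilon^2$. If $\chi=1$, use (16) and $U\le2+2\|Qx\|^2/N$.
- Suppose $\theta>\theta_*$, so that $\Delta<0$ and $J_*=1+1/\theta$. If $\chi=1$, use (16). If $\chi<1$, then $U\le(1+\varepsilon)^2\le4$, so $c_0U\le|\Delta|$ and (17) applies.

Taking expectations in (18) and applying (15) proves (8). ∎

## Appendix D: Proof of Theorem 1

We use two published facts.

**(F1)** If $F$ is $\Lambda$-Lipschitz on $SO(N)$ in the Frobenius norm, then under Haar measure [11, Theorem 5.17]
$$\Pr(|F-\mathbb EF|\ge t)\le2e^{-(N-2)t^2/(24\Lambda^2)}.$$

**(F2)** Suppose that, for each $t\in(0,1)$, a random $M\times N$ matrix preserves the squared norm of any fixed vector within a factor $1\pm t$, except with probability $2e^{-c(t)M}$, where $c(t)>0$. Then for each $\delta_0\in(0,1)$ there is $c_1>0$ such that its RIP constant of order $m$ is at most $\delta_0$ whenever $m\log(N/m)\le c_1M$ and $m\le N/2$, except with probability exponentially small in $M$ [12, Theorem 5.2].

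Applying (F1) to $\|Av\|^2$ verifies the hypothesis of (F2) for $A/\sqrt\alpha$. Since $k/N\to0$, both $\delta$ and $\zeta$ tend to zero in probability. The oracle bound now follows from (7).

*Step 1: Uniformity over the class.* Fix $R$. Let $x,x'$ be its outputs for matrices $A,A'$ and the same $(h,n)$. By (2),
$$\|x-x'\|\le\gamma\|A-A'\|\,\big(\|n\|+2\|x-h\|\big).$$
Recall that $\|x\|\le\gamma(\sqrt N+\|n\|)$. Each of $A(x-h)$, $Q(x-h)$ and $Qx$ thus has root mean square $O(\sqrt N)$, and changes by $O(\sqrt N\|A-A'\|)$ in root mean square. It follows that $J$ and $V$ are Lipschitz in $A$, with a constant independent of $R$ and $N$. By (F1) and a union bound, they concentrate about $\bar J$ and $\bar V$ uniformly over any $e^{o(N)}$ fixed maps.

Take the subset in Assumption 3 with $\rho=(\gamma+2)(1+2\sigma)$ and accuracy $t$. On the event $\|n\|\le2\sigma\sqrt N$, the input to $R$ at equilibrium has norm at most $(\gamma+2)\|y\|\le\rho\sqrt N$. By (2), replacing $R$ by its approximant then changes $x$ by at most $t\sqrt N/(1-L)$.

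Outside this event, the change is at most $2\gamma\|y\|$ and contributes $o(N)$ in mean square. So the replacement changes $J$ and $V$ by $O(t)+o(1)$, uniformly in $A$. Letting $N\to\infty$ and then $t\to0$ gives
$$\sup_{R\in\mathcal R}\big(|J-\bar J|+|V-\bar V|\big)\to0\quad\text{in probability}.$$
Theorem 4 now yields, simultaneously for all $R\in\mathcal R$,
$$J_*+c_0V\le J+C\gamma^{-1/3}(1+J)+o_P(1), \tag{19}$$
where $o_P(1)$ tends to zero in probability.

*Step 2: Comparison with two networks.* The map $LI$ has $J\le1+\delta+1/\theta$. For the map in Theorem 3,
$$\|A(x-h)\|\le(1-c)\|Ah\|+\|x-ch\|.$$
Since $\gamma(1-c)\le1/\alpha$, its loss satisfies
$$\sqrt J\le\frac{\sqrt{1+\delta}}\alpha+\frac{\gamma\zeta}{\sqrt\alpha}.$$
Every GSURE-optimal map therefore has $J\le J_*+o_P(1)$. By (19), with probability tending to one, all such maps have $J\le C$ and $V\le C\gamma^{-1/3}$.

*Step 3: Conclusion.* If $\theta<\theta_*$, then
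$$\mathrm{NMSE}_{\rm G}=\alpha J/\gamma^2+V\le C\gamma^{-1/3}.$$
If $\theta>\theta_*$, use $\|x-A^Ty\|^2=\|r\|^2+\|Qx\|^2$ and the bound (14) at fixed $A$. These give
$$\frac{\mathbb E\|x_{\rm G}-A^Ty\|^2}N\le\frac{2\alpha(J+1/\theta)}{\gamma^2}+V\le C\gamma^{-1/3}.$$
The estimator $A^Ty$ has NMSE $1-\alpha+\alpha\sigma^2+o_P(1)$. The triangle inequality in mean square gives $|\mathrm{NMSE}_{\rm G}-(1-\alpha)|\le C\gamma^{-1/6}$. ∎

## References

[1] H. Tian and L. Lian, "Unsupervised deep equilibrium model learning for large-scale channel estimation with performance guarantees," arXiv:2508.10546, 2025.

[2] S. Bai, J. Z. Kolter, and V. Koltun, "Deep equilibrium models," in *Proc. NeurIPS*, 2019.

[3] D. Gilton, G. Ongie, and R. Willett, "Deep equilibrium architectures for inverse problems in imaging," *IEEE Trans. Comput. Imaging*, vol. 7, 2021.

[4] D. Obmann, G. Hwang, and M. Haltmeier, "Convergence analysis of equilibrium methods for inverse problems," arXiv:2306.01421.

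[5] M. Haltmeier, L. Neumann, N. Gruber, J. Schwab, and G. Hwang, "HyDRA: Hybrid denoising regularization for measurement-only DEQ training," arXiv:2601.01228, 2026.

[6] Y. C. Eldar, "Generalized SURE for exponential families: Applications to regularization," *IEEE Trans. Signal Process.*, vol. 57, no. 2, 2009.

[7] C. A. Metzler, A. Mousavi, R. Heckel, and R. G. Baraniuk, "Unsupervised learning with Stein's unbiased risk estimator," arXiv:1805.10531, 2018.

[8] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244, 2026.

[9] F. Lucka et al., "Risk estimators for choosing regularization parameters in ill-posed problems: Properties and limitations," arXiv:1701.04970, 2017.

[10] P. C. Bellec, "Out-of-sample error estimation for M-estimators with convex penalty," arXiv:2008.11840, 2020.

[11] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

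[12] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.
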